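# A NOTE ON BLIND DECONVOLUTION FROM PARTIALLY BLURRED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density deconvolution on $\mathbb R^d$ with noise law $(1-\alpha)\delta+\alpha g$, when both $\alpha<1$ and the density $g$ are unknown and there is no auxiliary sample. Up to logarithms, the minimax $L_p$ risk over Besov balls is the sum of the direct rate and the value of an extremal problem for entire functions. We solve this problem for compactly supported and for sub-Gaussian signals. If the signal lives in a ball of radius $a$ and the Fourier transform of $g$ is $O(e^{-\sigma|u|})$, the additional term is $n^{-(2/\pi)\arctan\exp(-\pi a/(2\sigma))}$. For Gaussian-smooth $g$ it is negligible. For sub-Gaussian signals and Gaussian-smooth $g$, its exponent is a harmonic measure, which also gives the sharp stability exponent in Hardy's uncertainty principle.

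**Keywords.** Blind deconvolution. Minimax rates. Uncertainty principles.

**AMS Classification.** 62G07, 62G20, 30D15.

## 1. INTRODUCTION

**1.1. Statistical setting.** Let $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where all variables on the right are independent, the $X_i$ have density $f$ on $\mathbb R^d$, and the $\varepsilon_i$ have law

$$G=(1-\alpha)\delta+\alpha g .\tag{H}$$

Here $\delta$ is the unit mass at the origin and $g$ is a density. Each observation is thus blurred with probability $\alpha$, and the blurred ones are not labelled.

The model goes back to Hesse [11]. For $\alpha<1/2$, Duval [8] inverts the convolution by a fixed point iteration and obtains the rates of direct density estimation. Lepski and Willer [14] treat anisotropic classes whenever the Fourier transform of $G$ stays away from zero. These procedures take $\alpha$ and $g$ as inputs, although the behaviour of a device during its occasional failures is seldom known. We therefore ask: *can $f$ be estimated without knowing $\alpha$ and $g$, and at what price?*

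An unknown noise law is usually learned from a noise sample (see *e.g.* Johannes [12]) or from repeated measurements (see *e.g.* Capitao-Miniconi *et al.* [3]). With a single sample, Butucea and Matias [2] assume the noise known up to scale, and Meister [16] assumes its Fourier transform known near the origin. Delaigle and Hall [5] take a symmetric noise and a signal without symmetric component. Gassiat *et al.* [9] obtain logarithmic rates for $d\ge2$, when the noise has two independent blocks and the signal has dependent ones.

The closest setting is that of Liu and Gao [15], where a density is contaminated by an unknown Hölder density. At a fixed contamination level their minimax risk does not tend to zero.

In this note we show that under (H) the blind problem can be solved at polynomial rates, and often at the direct rate. The results hold in every dimension and for every $\alpha<1$. They require only a tail bound on $f$ and a smoothness bound on $g$, and they come with matching lower bounds. To our knowledge they are the first minimax results for (H) with $g$ unknown and a single sample.

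**1.2. Estimation strategy.** The observations have density

$$P=f\star G=(1-\alpha)f+b,\qquad b=\alpha\, g\star f .$$

The iteration of [8] uses $G$ to remove $b$. We learn $b$ from the data instead.

Write $\mathcal Ff(z)=\int e^{iz\cdot x}f(x)dx$. If $g$ is smooth, $\mathcal FP$ is close to $(1-\alpha)\mathcal Ff$ at high frequencies. If $f$ has light tails, $\mathcal Ff$ is entire, and its high frequencies constrain its low ones. We fit a light-tailed measure to the high frequencies of the data and take the low-frequency residual as an estimator of $b$. This is then subtracted from a direct estimator of $P$.

## 2. ESTIMATION OF $f$

**2.1. Preliminary on the classes and on an extremal problem.** The tails of $f$ are described by a function $\phi$ and the smoothness of $g$ by a function $w$, both from $[0,\infty)$ to itself.

**Assumption 1.** *The function $\phi$ is convex and $\phi(0)=0<\phi(1)$. The function $w$ is continuous and nondecreasing, with $w(0)=0$. For some $q\ge1$, $w(u)/u^q$ is nonincreasing and $w(u)\ge u^{1/q}$ for large $u$.*

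Let $1\le\nu\le p<\infty$ and $s>d/\nu$. The signal and noise classes consist of probability densities:

$$\mathcal S=\Big\{f:\ \|f\|_{\mathcal B^s_{\nu\infty}(\mathbb R^d)}\le M,\ \ \int e^{y\cdot x}f(x)dx\le Le^{\phi(|y|)}\ \ \forall y\in\mathbb R^d\Big\},$$

$$\mathcal N=\big\{g:\ |\mathcal Fg(u)|\le Le^{-w(|u|)}\ \ \forall u\in\mathbb R^d\big\}.$$

For $\phi(y)=ay$ and $L\geq 1$, the tail condition says that $f$ is supported in the centred ball of radius $a$. The exponent of direct estimation is

$$\beta=\min\Big\{\frac{s}{2s+d},\ \frac{s+d/p-d/\nu}{2s+d-2d/\nu}\Big\}<\frac12 .$$

For $T>0$ put $W(u)=\min\{w(|u|),T\}$. Let $\mathcal E_T$ be the set of entire functions $H$ of one variable such that

$$|H(z)|\le e^{\phi(|\operatorname{Im}z|)}\quad(z\in\mathbb C),\qquad |H(u)|\le e^{-W(u)}\quad(u\in\mathbb R),$$

and define

$$\Omega(T)=\sup_{H\in\mathcal E_T}\ \sup_{u\in\mathbb R}|H(u)|\ \in[e^{-T},1].$$

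This is a modulus of continuity in the spirit of Donoho and Liu [7]. It does not depend on $d$.

In statistical statements $T=\frac12\log n$. We write $A\preceq B$ if $A\le CT^CB$ for all large $T$, where $C$ depends only on the fixed parameters. We write $A\approx B$ if $A\preceq B\preceq A$.

**2.2. Construction of the estimator.**

*An estimator of $P$.* If $f\in\mathcal S$, the Besov norm of $P$ is at most $M$ [8, Lemma 1]. On a unit cube, the wavelet threshold estimator built on a basis of regularity larger than $s$ then has $L_p$ risk $\preceq n^{-\beta}$ ([8, Theorem 1(1)]; see also [6]). Apply it on each unit cube of $D_n=[-\lceil T^2\rceil,\lceil T^2\rceil]^d$. This gives $\widehat P$ with

$$\big(\mathbb E\|\widehat P-P\|^p_{L_p(D_n)}\big)^{1/p}\preceq n^{-\beta}.\tag{1}$$

*An estimator of $b$.* Let $\Phi_n(u)=n^{-1}\sum_je^{iu\cdot Y_j}$ and $\mathcal U=\{u\in n^{-1}\mathbb Z^d:|u|\le n\}$. For $\ell\ge0$, let $\mathcal M(\ell)$ be the set of nonnegative measures $\mu$ of mass at most one such that

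$$\int e^{y\cdot x}\mu(dx)\le Te^{\phi(|y|)}\quad(y\in\mathbb R^d),$$

$$|\Phi_n(u)-\mathcal F\mu(u)|\le T\big(e^{-\ell w(|u|)}+n^{-1/2}\big)\quad(u\in\mathcal U).$$

These sets are convex, weakly compact and decreasing in $\ell$, and $0\in\mathcal M(0)$ when $T\ge1$. The nonempty ones therefore have a common element. Let $\widehat\mu$ be a measurable choice of it.

**Definition 1.** *Set $\widehat\alpha=1-\max\{\widehat\mu(\mathbb R^d),1/T\}$ and*

$$\widehat b(x)=\frac1{(2\pi)^d}\int_{|u|\le T^{2q}}e^{-iu\cdot x}(\Phi_n-\mathcal F\widehat\mu)(u)\,du,\qquad \widehat f=\frac{\widehat P-\widehat b}{1-\widehat\alpha}\,\mathbf 1_{D_n}.$$

The estimator uses neither $\alpha$, $g$ nor $L$. It is unchanged if $w$ is multiplied by a positive constant, so the parameter $\sigma$ below need not be known.

**2.3. Upper and lower bounds.** The loss is the norm $\|\cdot\|_p$ of $L_p(\mathbb R^d)$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

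*(1) Let $\bar\alpha<1$. Uniformly over $f\in\mathcal S$, $g\in\mathcal N$ and $\alpha\in[0,\bar\alpha]$,*

$$\big(\mathbb E\|\widehat f-f\|_p^p\big)^{1/p}\preceq n^{-\beta}+\Omega(T),\qquad \mathbb E|\widehat\alpha-\alpha|\preceq\Omega(T).$$

*(2) Let $\alpha\in(0,1)$ be fixed and known, and let $L$ and $M$ be large enough. Then*

$$\inf_{\widetilde f}\ \sup_{f\in\mathcal S,\ g\in\mathcal N}\big(\mathbb E\|\widetilde f-f\|_p^p\big)^{1/p}\succeq n^{-\beta}+\Omega(T).$$

The next result evaluates $\Omega$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(1) Let $\phi(y)=ay$, and suppose that $v\mapsto w(\sqrt v)$ is concave. Then $e^{-\Lambda(T)}\preceq\Omega(T)\le e^{-\Lambda(T)}$, where*

$$\Lambda(T)=\sup_{r\ge0}\Big\{\frac2\pi\int_0^{\pi/2}W\Big(\frac r{\sin t}\Big)dt-ar\Big\}.\tag{2}$$

*(2) Let $\phi(y)=\tau^2y^2/2$ and $w(u)=\sigma^2u^2/2$, with $\sigma>\tau$. Let $\kappa\in(0,1)$ be the harmonic measure of the imaginary axis, seen from the point $\sigma\tau$, in the domain*

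$$\mathcal O=\big\{t\in\mathbb C:\ 0<\operatorname{Re}t<\sigma^2,\ \ |t-\tau^2/2|>\tau^2/2\big\}.$$

*Then $\Omega(T)\le e^{-\kappa T}$ for all $T>0$, and $\Omega(T)\ge cT^{-1/2}e^{-\kappa T}$ for some $c>0$ and all large $T$.*

The same tools locate the limits of identifiability.

**Proposition 1.** *In the setting of Theorem 2(1), if $\int_1^\infty w(u)u^{-2}du=\infty$, the density $P$ determines $(f,\alpha,g)\in\mathcal S\times(0,1)\times\mathcal N$. If the integral is finite and $L,M$ are large enough, $P$ does not determine $f$, even when $\alpha\in(0,1)$ is known. For the weights of Theorem 2(2), the first conclusion holds when $\sigma>\tau$ and the second when $\sigma<\tau$.*

All proofs are in Section 5.

## 3. DISCUSSION

**3.1. Discussion on the rates.** Let $\mathcal R_n$ be the minimax risk over $\mathcal S\times[0,\bar\alpha]\times\mathcal N$, with $0<\bar\alpha<1$ and $L,M$ large. Theorem 1 gives $\mathcal R_n\approx n^{-\beta}+\Omega(T)$. The first term is what one pays when $G$ is known, and the second is the price of not knowing it. The powers of $\log n$ are not optimized, so the theorem is informative when $\Omega(T)$ decreases faster than every such power.

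**3.2. The role of the model.** The upper bound uses the convolution structure only through (1) and $|\mathcal Fb|\le Le^{-w}$. By the lower bound, neither the identity $b=\alpha g\star f$ nor the value of $\alpha$ improves the rate. The atom in (H) is essential: when $\alpha=1$, opposite translations of $f$ and $g$ leave $P$ unchanged.

**3.3. Link with uncertainty principles.** The thresholds in Proposition 1 are those of quasi-analyticity (see Koosis [13]) and of Hardy's theorem [10]. Theorem 2(2) is a stable form of the latter. For entire $H$ and $0<\epsilon<1$,

$$|H(z)|\le e^{\tau^2(\operatorname{Im}z)^2/2},\quad |H(u)|\le\max\{e^{-\sigma^2u^2/2},\epsilon\}\quad\Longrightarrow\quad\sup_{\mathbb R}|H|\le\epsilon^\kappa,$$

and $\kappa$ cannot be increased. We are not aware of an earlier determination of this exponent.

Several tools are borrowed. Harmonic measure is the classical way to quantify analytic continuation (see Trefethen [20]). The optimization over $r$ in (2) follows the method of Mhaskar, Rakhmanov and Saff (see [19]). The passage from a subharmonic weight to an entire function by $L_2$ estimates is used as in Cohen [4]. The substitution of $z^2$ for $z$ is Hardy's.

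## 4. EXAMPLES

*Gaussian-smooth noise.* Let $\phi(y)=ay$ and $w(u)=\sigma u^\gamma$ with $1<\gamma\le2$. Taking $r=(T/\sigma)^{1/\gamma}$ in (2) gives $\Omega(T)=n^{-1/2+o(1)}$, hence $\mathcal R_n\approx n^{-\beta}$. This covers a Gaussian law of any fixed positive variance convolved with an arbitrary unknown law. For $\gamma<1$, on the other hand, $f$ is not identifiable.

*Cauchy-smooth noise.* Let $\phi(y)=ay$ and $w(u)=\sigma u$. With $\sin t_0=\sigma r/T$, the concave function in (2) equals $\frac2\pi\{Tt_0+\sigma r\log\cot(t_0/2)\}-ar$. Its derivative in $r$ is $\frac{2\sigma}\pi\log\cot(t_0/2)-a$. It follows that

$$\mathcal R_n\approx n^{-\min\{\beta,\theta\}},\qquad\theta=\frac2\pi\arctan e^{-\pi a/(2\sigma)}.$$

| $\sigma/a$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\theta$ | 0.027 | 0.130 | 0.272 | 0.402 | 0.450 |

For instance, the exponent $\beta=2/5$ is preserved exactly when $\sigma/a\ge\pi/(2\log\cot(\pi/5))$, which is about $4.92$.

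*Sub-Gaussian signals.* In the setting of Theorem 2(2), $\mathcal R_n\approx n^{-\min\{\beta,\kappa/2\}}$. The first simulation of [8] has for $f$ a mixture of two Gaussian densities of variance 1, and for $g$ a Gaussian density of variance 2. It fits this setting with $1<\tau^2<\sigma^2=2$. That density can therefore be estimated at a polynomial rate without being told $G$.

## 5. PROOFS

Positive constants $c,C$ may change at each occurrence. We use the two-constants theorem and the extended maximum principle, by which a subharmonic function that is bounded above is controlled by its boundary values outside a finite set [18].

**5.1. Preliminary.** Let $T$ be large, and set

$$\langle z\rangle=1+|z|,\qquad\lambda=1-1/T,\qquad\eta=T^{-2q-1}.$$

Let $R$ be the smallest solution of $w(R)=T$, so that $1\le R\le T^q$. Assumption 1 gives

$$W(\lambda u)\ge W(u)-q,\qquad \phi(\lambda(y+\eta))+3\eta y\le\phi(y)+C\quad(y\ge0).\tag{3}$$

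The first inequality follows from $W(\lambda u)\ge\lambda^qW(u)$ and $W\le T$. The second is clear for $y\le1$. For $y\ge1$ we have $\lambda(y+\eta)\le(1-\frac1{2T})y$, and convexity gives $\phi(\lambda(y+\eta))\le\phi(y)-\phi(1)y/(2T)$.

**Lemma 1.** *Let $H$ be entire, with $|H(z)|\le\langle z\rangle^2e^{\phi(|\operatorname{Im}z|)}$ on $\mathbb C$ and $|H(u)|\le\langle u\rangle^2e^{-W(u)}$ for real $|u|\le e^T$. Then $|H(u)|\preceq\Omega(T)$ for real $|u|\le T^{2q}$.*

*Proof.* Let $H_1(z)=H(\lambda z)\big(\sin(\eta z)/(\eta z)\big)^3$. The last factor is at most $8\eta^{-3}\langle z\rangle^{-3}e^{3\eta|\operatorname{Im}z|}$ in modulus. By (3), $c\eta^3H_1\in\mathcal E_T$; for real $|u|>e^T$ one uses $\langle u\rangle^{-1}\le e^{-T}$. The same factor is at least $1/2$ for real $|u|\le T^{2q}/\lambda$. ∎

Let $\mathcal V_T$ be the set of subharmonic functions $V$ on $\mathbb C$ with $V(z)\le\phi(|\operatorname{Im}z|)$ everywhere and $V\le-W$ on $\mathbb R$. It contains $\log|H|$ for every nonzero $H\in\mathcal E_T$.

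**Lemma 2.** *If $V\in\mathcal V_T$, $u\in\mathbb R$ and $|z-u|\le T^{-2}$, then $V(z)\le C-W(u)$.*

*Proof.* On $[u-1/T,u+1/T]$ we have $V\le C-W(u)$. This follows from (3) if $|u|\ge1$, and from $W(u)\le w(1)$ otherwise. On the two half-discs with this diameter, $V\le\phi(1)$. Seen from $z$, the circular side has harmonic measure at most $C/T$. Since $W\le T$, the two-constants theorem gives the claim. ∎

The next lemma transfers the smooth part of a perturbation from the signal to the noise. Put

$$\|F\|_{(N)}=\max_{|j|\le d+1}\ \sup_{u\in\mathbb R^d}\langle u\rangle^N|\partial^jF(u)|.$$

**Lemma 3.** *Fix $\alpha\in(0,1)$ and let $L,M$ be large enough. There are $N$ and $c_0>0$ with the following property. Let $h_1,h_2\ge0$ have the same integral. Let $h_2-h_1=h'+h''$, with $h',h''$ real and integrable and $\int h'=0$. Suppose that, for some $A\ge1$ and $\epsilon\ge0$:*

*(a) $\|h_i\|_{\mathcal B^s_{\nu\infty}}\le A$, $\|\mathcal Fh_i\|_{(N)}\le A$, and $\int e^{y\cdot x}h_i(x)dx\le Ae^{\phi(|y|)}$ for all $y$;*

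*(b) $\|\mathcal Fh'\|_{(N)}\le A$ and $|\mathcal Fh'(u)|\le A\langle u\rangle^{-N}e^{-w(|u|)}$;*

*(c) $\|\mathcal Fh''\|_{(N)}\le A\epsilon$.*

*Then there are $(f_i,g_i)\in\mathcal S\times\mathcal N$, $i=1,2$, such that $f_2-f_1=c_0(h_2-h_1)/A$ and the observation densities satisfy $\chi^2(P_2,P_1)\le\epsilon^2$.*

*Proof.* We first fix two reference densities. The density proportional to $e^x\mathbf 1_{[0,c]}(x)$ has a Fourier transform of modulus comparable to $\langle u\rangle^{-1}$. Taking convolution powers and tensor products, we get a density $f_*\in\mathcal B^s_{\nu\infty}$, supported in the ball of radius $\phi(1)$, with $|\mathcal Ff_*(u)|\ge c\langle u\rangle^{-m}$ for some $m$. It satisfies the tail condition with constant $e^{\phi(1)}$.

Let $g_1$ be the convolution of the Cauchy density on $\mathbb R^d$ with a Schwartz density whose Fourier transform is supported in the unit ball. Then $g_1$ is comparable to $\langle x\rangle^{-d-1}$, and $|\mathcal Fg_1|\le e^{w(1)}e^{-w}$. Let $G_1=(1-\alpha)\delta+\alpha g_1$.

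Take $N=m(d+2)+d+1$ and $t=c_0/A$, and set

$$f_i=\Big(1-t\int h_i\Big)f_*+th_i .$$

The constants $c,C$ below do not depend on $c_0$, which is taken small. By (a), $f_i\in\mathcal S$, $|\mathcal Ff_2|\ge c\langle u\rangle^{-m}$, and the derivatives of $\mathcal Ff_2$ up to order $d+1$ are bounded. Those of $1/\mathcal Ff_2$ are therefore $O(\langle u\rangle^{m(d+2)})$.

Define the real function $k$ by $\mathcal Fk=t\,\mathcal Fh'/\mathcal Ff_2$. By (b), (c) and integration by parts,

$$\int k=0,\quad|\mathcal Fk|\le Cc_0e^{-w},\quad|k(x)|\le Cc_0\langle x\rangle^{-d-1},\quad t|h''(x)|\le Cc_0\epsilon\langle x\rangle^{-d-1}.$$

Convolution with $G_1$ preserves these bounds up to a constant. Hence $g_2=g_1-\alpha^{-1}G_1\star k$ is a density in $\mathcal N$. Its noise law is $G_2=G_1\star(\delta-k)$, and

$$P_2=G_1\star(f_2-th')=P_1+t\,G_1\star h''.$$

Finally $P_1\ge\frac\alpha2f_*\star g_1\ge c\langle x\rangle^{-d-1}$, so that $\int(P_2-P_1)^2/P_1\le Cc_0^2\epsilon^2\le\epsilon^2$. ∎

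**5.2. Proof of Theorem 1.**

*Proof of part (1).* Let $\mathcal A$ be the event that $\max_{\mathcal U}|\Phi_n-\mathcal FP|\le Tn^{-1/2}$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)\le4(3n^2)^de^{-T^2/4}$, which decreases faster than every power of $n$.

Once $T\ge L$, on $\mathcal A$ the measure $(1-\alpha)f(x)dx$ belongs to $\mathcal M(1)$, and therefore so does $\widehat\mu$. The entire function

$$\Delta=\mathcal F\widehat\mu-(1-\alpha)\mathcal Ff$$

satisfies $|\Delta(z)|\le2Te^{\phi(|\operatorname{Im}z|)}$ on $\mathbb C^d$. By Cauchy's inequalities it is $CT$-Lipschitz on $\mathbb R^d$.

On $\mathcal A$ we also have $|\Delta|\le4Te^{-W}$ on $\mathcal U$. Rounding coordinates away from zero gives $|\Delta(u)|\le CTe^{-W(u)}$ for all $|u|\le\sqrt n=e^T$. We apply Lemma 1 to $z\mapsto\Delta(zv)/(CT)$ for each real unit vector $v$ and get

$$\sup_{|u|\le T^{2q}}|\Delta(u)|\preceq\Omega(T)\quad\text{on }\mathcal A.\tag{4}$$

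Off $\mathcal A$ we use $|\Delta|\le2$ on $\mathbb R^d$. When $1/T\le1-\bar\alpha$ we have $|\widehat\alpha-\alpha|\le|\Delta(0)|$. Thus $(\mathbb E|\widehat\alpha-\alpha|^p)^{1/p}\preceq\Omega(T)$.

Fourier inversion gives

$$\|\widehat b-b\|_\infty\le\int_{|u|\le T^{2q}}\big(|\Phi_n-\mathcal FP|+|\Delta|\big)du+L\int_{|u|>T^{2q}}e^{-w(|u|)}du .$$

The last integral is $O(e^{-T^2/2})$. For each $u$, $(\mathbb E|\Phi_n(u)-\mathcal FP(u)|^p)^{1/p}\le Cn^{-1/2}\le C\Omega(T)$. Minkowski's inequality and (4) yield $(\mathbb E\|\widehat b-b\|_\infty^p)^{1/p}\preceq\Omega(T)$.

On $D_n$,

$$(1-\widehat\alpha)(\widehat f-f)=(\widehat P-P)-(\widehat b-b)+(\widehat\alpha-\alpha)f .$$

Here $1-\widehat\alpha\ge1/T$, the volume of $D_n$ is $\preceq1$, and $\|f\|_\infty\le C$ because $s>d/\nu$. The tail condition gives $\int_{D_n^c}f^p\le Ce^{-T^2}$. Together with (1), this proves part (1).

*Proof of part (2).* The bound $cn^{-\beta}$ is the classical one for direct observations of densities supported in a small ball [6, 21]. In any dimension it follows from two perturbations of a smooth density by bumps of width $2^{-j}$. Assouad's lemma applies to a grid of bumps of height $c2^{-js}$ with $2^{j(2s+d)}\asymp n$. The two-point bound applies to one bump of height $c2^{-j(s-d/\nu)}$ with $2^{j(2s+d-2d/\nu)}\asymp n$. Adding a fixed noise cannot decrease the minimax risk. It remains to prove the bound $\Omega=\Omega(T)$.

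*Step 1: a near-extremal function.* There are $H\in\mathcal E_T$ and a real $u_0$ with

$$c/T\le|u_0|\le R,\qquad|H(u_0)|\ge\Omega/4 .$$

If $\Omega\le4e^{-T}$, take $H\equiv e^{-T}$ and $u_0=1$. Otherwise choose $H$ and $u_1$ with $|H(u_1)|\ge\Omega/2$. Since $\Omega\ge e^{-T}$, the three-lines theorem gives $|H|\le C\Omega$ for $|\operatorname{Im}z|\le1/T$. Hence $|H'|\le CT\Omega$ on $\mathbb R$. Moving $u_1$ away from the origin by $c/T$ gives $u_0$, and $|H(u_0)|>e^{-T}$ forces $|u_0|\le R$.

*Step 2: extension to $\mathbb C^d$.* With $\zeta^2=\sum_jz_j^2$, define the entire function

$$\widetilde H(z)=\frac{H(\zeta)+H(-\zeta)}2+z_1\,\frac{H(\zeta)-H(-\zeta)}{2\zeta}.$$

It coincides with $H$ on the first coordinate axis. We have $2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|\operatorname{Im}z|^2$. Using the maximum principle where $|\zeta|\le1$, we get

$$|\widetilde H(z)|\le C\langle z\rangle e^{\phi(|\operatorname{Im}z|)}.\tag{5}$$

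If $u\in\mathbb R^d$, $|u|\ge1$ and $|z-u|\le T^{-2}/3$, one of the roots $\pm\zeta$ is within $T^{-2}$ of $|u|$. Lemma 2, together with (5) when $|u|\le1$, gives

$$|\widetilde H(z)|\le Ce^{-W(u)}\qquad(u\in\mathbb R^d,\ |z-u|\le T^{-2}/3).\tag{6}$$

*Step 3: the perturbation.* Let $K$ be a smooth even density supported in the unit ball, and let $K_\eta=\eta^{-d}K(\cdot/\eta)$. For every fixed $j$ we have $|\mathcal FK_\eta(z)|\preceq\langle z\rangle^{-j}e^{\eta|\operatorname{Im}z|}$. Moreover $\mathcal FK_\eta(u)\ge1/2$ for real $|u|\le2R$.

Consider the function whose Fourier transform is $z_1\widetilde H(\lambda z)\mathcal FK_\eta(z)$. The transforms of its real and imaginary parts obey the same upper bounds. For one of these two parts, denoted by $h_0$,

$$|\mathcal Fh_0(u_0/\lambda,0,\dots,0)|\succeq\Omega .\tag{7}$$

Note that $\int h_0=0$. In the inversion formula for $h_0(x)$, shift the contour to $\operatorname{Im}z=-y-\eta x/|x|$. By (5) and (3),

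$$e^{y\cdot x}|h_0(x)|\preceq e^{-\eta|x|}\,e^{\phi(|y|)-2\eta|y|}\qquad(x,y\in\mathbb R^d).$$

It follows that $h_1=K_\eta\star h_0^-$ and $h_2=K_\eta\star h_0^+$ satisfy condition (a) of Lemma 3 with $A\preceq1$.

Let $h=h_2-h_1=K_\eta\star h_0$. By (6), (3) and Cauchy's inequalities,

$$|\partial^j\mathcal Fh(u)|\preceq\langle u\rangle^{-N}e^{-W(u)},\qquad|j|\le d+1 .$$

Let $\chi$ be smooth and even, equal to one for $|u|\le\lambda R$ and to zero for $|u|\ge R$, with derivatives up to order $d+1$ that are $\preceq1$. Define $h'$ by $\mathcal Fh'=\chi\mathcal Fh$, and let $h''=h-h'$. We have $W=w$ on the support of $\chi$, and $W\ge T-q$ on that of $1-\chi$. Hence (b) and (c) hold with $A\preceq1$ and $\epsilon=e^{-T}=n^{-1/2}$.

*Step 4: conclusion.* By (7), $\|h\|_1\succeq\Omega\ge e^{-T}$. By (a), $\int_{|x|>CT}|h|\preceq e^{-2T}$ for a suitable $C$. Hölder's inequality then gives $\|h\|_p\succeq\Omega$.

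Lemma 3 provides two models with $\|f_2-f_1\|_p\succeq\Omega$ and $\chi^2(P_2^{\otimes n},P_1^{\otimes n})\le e-1$. A bounded $\chi^2$ divergence keeps the error probability of every test away from zero [21, Theorem 2.2]. The result follows. ∎

**5.3. Proof of Theorem 2.**

*Proof of part (1).*

*Step 1: harmonic majorants.* For $r\ge0$ let $I_r=\{u\in\mathbb R:|u|\ge r\}$ and $S_r(z)=\sqrt{r^2-z^2}$, with $\operatorname{Re}S_r\ge0$. From $2(\operatorname{Re}S_r)^2=|S_r^2|+\operatorname{Re}S_r^2$ we get

$$|\operatorname{Im}z|\le\operatorname{Re}S_r(z)\le|\operatorname{Im}z|+r.\tag{8}$$

Let $\Pi_r$ be the Poisson integral, in the right half-plane, of the function $it\mapsto W(\sqrt{r^2+t^2})$. Then

$$U_r=a\operatorname{Re}S_r-\Pi_r\circ S_r$$

is harmonic off $I_r$ and equals $-W$ on $I_r$. For $V\in\mathcal V_T$, (8) gives $V-U_r\le T$, so the maximum principle applies. We obtain

$$V\le U_r\quad\text{on }\mathbb C,\qquad U_r(0)=ar-\frac2\pi\int_0^{\pi/2}W\Big(\frac r{\sin t}\Big)dt.\tag{9}$$

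We now construct an element of $\mathcal V_T$ that attains the best of these bounds at the origin.

*Step 2: an elementary solution.* On the right half-plane define

$$F(S)=\frac2\pi\Big(S+(1+S^2)\arctan\frac1S\Big)-1,\qquad\text{so that}\quad F'(S)=\frac4\pi S\arctan\frac1S .$$

The function $F$ is continuous up to the imaginary axis, where

$$\operatorname{Re}F(it)=-\min(t^2,1),\qquad\operatorname{Re}F'(it)=\frac{2t}\pi\log\Big|\frac{t+1}{t-1}\Big|\ge0\quad(t\ne\pm1).$$

The normal derivative is thus nonnegative, and the points $\pm i$ are removable. So the extension of $\operatorname{Re}F$ by reflection in the imaginary axis is subharmonic on $\mathbb C$. It is even, hence a subharmonic function of $S^2$.

Since $F(S)-4S/\pi$ is bounded, its real part lies in $[-1,0]$. On $[0,\infty)$ we have $F(0)=0$ and $0\le F'(x)\le2x$. Thus $F$ is nondecreasing there, and $0\le F(x)\le x^2$.

Fix $r\ge0$. For $\xi>0$ put $\rho=\sqrt{(\xi^2-r^2)_+}$ and

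$$V_\xi=-\xi^2\quad\text{if }\xi\le r,\qquad V_\xi=-r^2+\rho^2\operatorname{Re}F(S_r/\rho)\quad\text{if }\xi>r .$$

The properties of $F$ show that:

- $V_\xi$ is continuous and subharmonic on $\mathbb C$, and harmonic off $I_r$;
- $V_\xi(u)\le-\min(u^2,\xi^2)$ on $\mathbb R$, with equality on $I_r$;
- $V_\xi(u)\le V_\xi(0)$ on $\mathbb R$;
- $-\xi^2\le V_\xi-\frac4\pi\rho\operatorname{Re}S_r\le0$ on $\mathbb C$.

*Step 3: superposition.* The function $v\mapsto W(\sqrt v)$ is concave, vanishes at zero and is constant beyond $R^2$. Hence

$$W(u)=\int\min(u^2,\xi^2)\,\Xi(d\xi)$$

for a positive measure $\Xi$ on $(0,R]$ with $\int\xi^2\,\Xi(d\xi)=T$. Let

$$A(r)=\frac4\pi\int\sqrt{(\xi^2-r^2)_+}\ \Xi(d\xi).$$

This function decreases continuously from $A(0)\in(0,\infty]$ to $A(R)=0$. If $A(0)>a$, choose $r$ with $A(r)=a$. Otherwise choose $r=0$.

Put $V=\int V_\xi\,\Xi(d\xi)$. By dominated convergence $V$ is continuous and subharmonic, and harmonic off $I_r$. It satisfies $V\le-W$ on $\mathbb R$ with equality on $I_r$, and $-T\le V-A(r)\operatorname{Re}S_r\le0$. Its maximum on $\mathbb R$ is $V(0)$.

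By (8) and the maximum principle in each half-plane, $V\le a|\operatorname{Im}z|$. Thus $V\in\mathcal V_T$, and (9) gives $V(0)\le-\Lambda(T)$.

If $A(r)=a$, then $V-U_r$ is bounded, harmonic off $I_r$ and zero on $I_r$. So $V=U_r$, and $V(0)=-\Lambda(T)$. By (9), every $H\in\mathcal E_T$ satisfies $\log|H|\le V\le V(0)$ on $\mathbb R$.

In the remaining case $r=0$ and $V(0)=0$, so $\Lambda(T)=0$. In both cases $V(0)=-\Lambda(T)$ and $\Omega(T)\le e^{-\Lambda(T)}$.

*Step 4: the lower bound.* We use the following case of Ohsawa's extension theorem [17]. If $V$ is subharmonic on $\mathbb C$ and $V(0)$ is finite, there is an entire function $H$ with

$$H(0)=e^{V(0)},\qquad\int_{\mathbb C}|H|^2e^{-2V}(1+|z|^2)^{-2}\le C,$$

where $C$ is an absolute constant. The mean value inequality gives

$$|H(z)|\le CT^2\langle z\rangle^2\exp\Big(\sup_{|z'-z|\le T^{-2}}V(z')\Big).$$

By Lemma 2 and the bound $V\le a|\operatorname{Im}z|$, Lemma 1 applies to $H/(CT^2)$. Therefore $e^{-\Lambda(T)}=H(0)\preceq\Omega(T)$.

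*Proof of part (2).*

*Step 1: geometry.* Let $\mathbb D$ be the closed disc with diameter $[0,\tau^2]$. Let $\Gamma$ be the boundary of the half-disc $\{\operatorname{Re}t>0,\ |t|<\sigma\tau\}$.

The domain $\mathcal O$ is simply connected, because $\mathbb D$ touches the imaginary axis. So there is an analytic function $\Psi$ on $\mathcal O$ whose real part is the harmonic measure of that axis, with $\Psi(\sigma\tau)=\kappa$.

We can write $\mathcal O=\{0<\operatorname{Re}t<\sigma^2,\ \operatorname{Re}(1/t)<\tau^{-2}\}$. The domain is therefore invariant under $t\mapsto\bar t$ and $t\mapsto\sigma^2\tau^2/\bar t$. Let $J$ map the unit disc conformally onto $\mathcal O$, with $J(0)=\sigma\tau$ and $J'(0)>0$. The two symmetries become $z\mapsto\bar z$ and $z\mapsto-\bar z$.

Hence $J$ maps the vertical diameter onto the half-circle of $\Gamma$. The two imaginary half-axes correspond to arcs of length $\pi\kappa$ centred at $\pm i$. The Fourier series of the indicator of these arcs gives

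$$\Psi(J(z))=\kappa+\frac2\pi\sum_{j\ge1}\frac{\sin(j\pi\kappa)}j(-z^2)^j .$$

For $-1<x<1$ this becomes

$$\Psi(J(ix))=\kappa+\frac2\pi\arctan\frac{x^2\sin\pi\kappa}{1-x^2\cos\pi\kappa}.\tag{10}$$

On the half-circle, $\Psi$ is thus real and has a unique nondegenerate minimum $\kappa$, at $\sigma\tau$. In particular $\operatorname{Re}\Psi\ge\kappa$ on $\Gamma\setminus\{0\}$.

An even function $H(z)=E(z^2/2)$ belongs to $\mathcal E_T$ if and only if

$$|E(\zeta)|\le e^{\tau^2(|\zeta|-\operatorname{Re}\zeta)/2}=\max_{t\in\mathbb D}|e^{-t\zeta}|\quad(\zeta\in\mathbb C),\tag{11}$$

$$|E(\zeta)|\le\max\{e^{-\sigma^2\zeta},e^{-T}\}\quad(\zeta\ge0).\tag{12}$$

*Step 2: the lower bound.* The function $e^{-T\Psi}$ is bounded by one in modulus, and extends continuously to all finite boundary points of $\mathcal O$ except $0$. Set

$$E(\zeta)=\oint_{\partial\mathbb D}e^{-T\Psi(t)-t\zeta}\,\frac{dt}{(1+t)^2}.$$

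This entire function satisfies (11) up to a constant factor. For $\zeta\ge0$, Cauchy's theorem replaces $\partial\mathbb D$ by the lines $\operatorname{Re}t=0$ and $\operatorname{Re}t=\sigma^2$. On them the exponential has modulus $e^{-T}$ and $e^{-\sigma^2\zeta}$ respectively. So (12) also holds up to a factor independent of $T$.

For $\zeta=0$ we replace $\partial\mathbb D$ by $\Gamma$. The segment contributes $O(e^{-T})$. By (10) and Laplace's method, the contribution of the half-circle has modulus asymptotic to $cT^{-1/2}e^{-\kappa T}$. This proves the lower bound.

*Step 3: the upper bound.* Let $E$ satisfy (11) and (12). Its Borel transform

$$B(t)=\int_0^\infty E(\zeta)e^{t\zeta}d\zeta,\qquad\operatorname{Re}t<0,$$

extends analytically to $\mathbb C\setminus\mathbb D$ by rotating the ray of integration. By (11), $|B(t)|\le1/\operatorname{dist}(t,\mathbb D)$. The inversion formula [1, Chapter 5] reads

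$$E(\zeta)=-\frac1{2\pi i}\oint B(t)e^{-t\zeta}dt,\tag{13}$$

along any contour that winds once around $\mathbb D$. Subtracting an entire function does not change (13), so we may replace $B$ there by

$$B_1(t)=B(t)-\int_0^{T/\sigma^2}E(\zeta)e^{t\zeta}d\zeta .$$

Fix $0<\epsilon<\sigma^2-\tau^2$. Let $\mathcal O_\epsilon$ and $\Gamma_\epsilon$ be the translates by $-\epsilon$ of the domain and contour with parameters $(\sigma^2+\epsilon,\tau^2+2\epsilon)$ in place of $(\sigma^2,\tau^2)$. Let $\kappa_\epsilon$ be the corresponding harmonic measure. The contour $\Gamma_\epsilon$ surrounds $\mathbb D$, and

$$\mathcal O_\epsilon=\{-\epsilon<\operatorname{Re}t<\sigma^2,\ \operatorname{dist}(t,\mathbb D)>\epsilon\}.$$

By (12), $|B_1|\le1/\epsilon+T/\sigma^2$ on $\mathcal O_\epsilon$, and $|B_1|\le e^{-T}/\epsilon$ on the line $\operatorname{Re}t=-\epsilon$. For $T\ge1$, the two-constants theorem and Step 1 give $|B_1|\le C_\epsilon Te^{-\kappa_\epsilon T}$ on $\Gamma_\epsilon$. Then (13) yields

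$$|E(\zeta)|\le C_\epsilon T\exp\{-(\kappa_\epsilon-\epsilon/\sigma^2)T\},\qquad0\le\zeta\le T/\sigma^2 .\tag{14}$$

Now let $H\in\mathcal E_T$ be arbitrary. Its even part belongs to $\mathcal E_T$. So does the even function $c(H(z)-H(-z))/z$, by the maximum principle in the unit disc. Hence the right side of (14), multiplied by $C\sqrt T$, bounds $|H|$ on $[-R,R]$. Elsewhere on $\mathbb R$ we have $|H|\le e^{-T}$.

Next, $\liminf_{\epsilon\to0}\kappa_\epsilon\ge\kappa$. To see this, undo the translation and rescale each domain so that its base point is $1$. The resulting domains increase to the rescaled $\mathcal O$ as $\epsilon\downarrow0$. A Brownian path that leaves the limit domain through the imaginary axis almost surely stays, until then, at a positive distance from the other two sides. For small $\epsilon$ it therefore leaves the smaller domain through the axis too.

We conclude that $\limsup_{T\to\infty}T^{-1}\log\Omega(T)\le-\kappa$. Finally, if $H\in\mathcal E_T$ and $k$ is a positive integer, then $H(z/\sqrt k)^k\in\mathcal E_{kT}$. Thus $\Omega(T)\le\Omega(kT)^{1/k}$, and letting $k\to\infty$ gives $\Omega(T)\le e^{-\kappa T}$. ∎

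**5.4. Proof of Proposition 1.** Suppose that two triples give the same $P$, and let

$$\Delta=(1-\alpha_1)\mathcal Ff_1-(1-\alpha_2)\mathcal Ff_2=\mathcal Fb_2-\mathcal Fb_1 .$$

For every real unit vector $v$, the function $z\mapsto\Delta(zv)/(2L)$ belongs to all the sets $\mathcal E_T$.

If $\int_1^\infty w(u)u^{-2}du=\infty$, taking $r=1$ in (2) shows that $\Lambda(T)\to\infty$. In this case, and in the Gaussian case with $\sigma>\tau$, Theorem 2 gives $\Omega(T)\to0$, so $\Delta=0$. Hence $\alpha_1=\alpha_2$ and $f_1=f_2$. Since $\mathcal Ff_1\ne0$ almost everywhere, also $g_1=g_2$.

For the converse we apply Lemma 3 with $h''=0$ and $\epsilon=0$. It suffices to find two distinct densities $h_1,h_2$ satisfying (a) and (b) for some $A$. When $\sigma<\tau$, take two centred isotropic Gaussian densities with different variances in $(\sigma^2,\tau^2)$.

When $\int_1^\infty w(u)u^{-2}du<\infty$, we use the classical infinite convolution [13]. Choose $u_j$ with $w(u_j)=j$, so that $\sum_j1/u_j<\infty$. Convolve the uniform laws on the cubes $[-e\sqrt d/u_j,\ e\sqrt d/u_j]^d$, $j\ge j_0$. The $j$-th Fourier factor is at most $1/e$ in modulus for $|u|\ge u_j$, so the product is $O(e^{-w(|u|)})$.

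For large $j_0$ the resulting law is supported in the ball of radius $a/4$. Let $h_1$ be its convolution with a smooth density supported in the same ball, and let $h_2$ be a small translate of $h_1$. ∎
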